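# Stationary Equilibria of Binary Mean Field Stochastic Games: A Short Proof via a Scalar Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Huang and Ma's existence theorem for a discounted mean field game in which each player either lets its state deteriorate or pays to reset it. We assume a continuous risk cost that is strictly increasing in the player's state, and a weakly continuous, strictly stochastically increasing deterioration kernel with positive densities. The best response and the limiting mean are then explicit, and the intermediate value theorem gives a stationary equilibrium when the effort cost exceeds a bound no larger than the original one. For product costs with positive externalities, the same equation gives uniqueness and monotone comparative statics and shows that the bound is sharp.

## 1 Introduction

In a mean field game, each member of a large population responds to an aggregate that the population itself generates [9, 11]. Stationary equilibria of discrete time models are usually obtained by a fixed point argument involving the state distribution [1, 10, 13].

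Huang and Ma [6, 7, 8] studied a model with states in $[0,1]$ and two actions, motivated by network security and vaccination. Their equilibrium notion includes ergodicity: the state distribution must converge to the equilibrium distribution. The main result of [8], its Theorem 1, is the existence of such an equilibrium when the effort cost is not too small. Uniqueness and monotone comparative statics follow under positive externalities.

Their existence proof establishes continuity of the map from a conjectured mean field to the realized one. It uses continuity of the optimal threshold and a total variation perturbation argument for the stationary distribution. Their uniqueness proof adds regenerative process theory and an auxiliary control problem. The general theorems of Light and Weintraub [13] do not apply directly. They require a single-valued optimal strategy and, for uniqueness, a monotone closed-loop kernel. Here a player is indifferent at the threshold, and resetting destroys monotonicity.

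The contribution of this paper is to replace these arguments by two formulas. The first gives the effort cost $I(x,z)$ at which a player in state $x$, facing mean field $z$, is indifferent between the actions. The second gives the limiting mean $m(\theta)$ under the policy with threshold $\theta$. An equilibrium with an interior threshold is then a solution of

$$I(\theta,m(\theta))=\gamma,$$

where $\gamma$ is the effort cost. Continuity of the left side gives existence under assumptions implied by those of [8]. For product costs with positive externalities, its strict monotonicity gives uniqueness and comparative statics. The proofs are self-contained and use no result of [6, 7, 8].

The ingredients have precedents. The function $I$ is a Whittle index [16], and such indices have been computed for maintenance and restart models [2, 5] and studied on real state spaces [15]. Our solution of the dynamic programming equation follows the one-step look-ahead idea of monotone optimal stopping [3]. Occupation measures over a cycle and Doeblin's argument are standard [14]. The four-step paths in the Appendix come from [6, Lemma B.3], and our proof that $m$ increases condenses the comparison in [8, Appendix B]. The closest approach to equilibrium is that of Christensen, Neumann and Sohr [4], who solve a fixed point equation for the threshold in a diffusion game with long-run average reward. Light [12] exploits scalar interactions for computation.

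Section 2 describes the model, and Section 3 computes the best response. Existence and uniqueness are proved in Section 4 and comparative statics in Section 5. Section 6 concludes, and the Appendix supplies the ergodicity argument.

## 2 The Markov Decision Process Model

### 2.1 Dynamics and Costs

We use the model of [8]. A representative player has state $x_t\in\mathbf S=[0,1]$. Under inaction $a_0$, the next state has distribution $Q_0(\cdot|x_t)$. Under effort $a_1$, the next state is $0$. Given a mean field $z\in\mathbf S$, the player minimizes

$$E\sum_{t=0}^\infty\beta^t\big[R(x_t,z)+\gamma 1_{\{\text{the action at time }t\text{ is }a_1\}}\big],$$

where $0<\beta<1$, $\gamma>0$ and $R\ge0$. Write $Qf(x)=\int f(y)\,Q_0(dy|x)$.

### 2.2 Stationary Equilibrium

The stationary equations are

$$v(x)=R(x,z)+\min\{\beta Qv(x),\ \beta v(0)+\gamma\},\tag{1}$$

$$z=\int x\,\mu(dx),\tag{2}$$

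where $v$ is bounded and Borel and $\mu$ is a probability measure on $\mathbf S$. As in [8], the *best response* to $z$ takes $a_1$ exactly when $\beta Qv(x)\ge\beta v(0)+\gamma$.

A *stationary equilibrium* is a solution $(v,z,\mu)$ of (1)–(2), together with the best response to $z$, such that the distribution of $x_t$ under that policy converges weakly to $\mu$. We will see that this limit does not depend on the initial distribution.

For $\theta\in[0,1]$, the *$\theta$-threshold policy* takes $a_1$ exactly on $[\theta,1]$. The policy that never takes $a_1$ is assigned the threshold $1^+$, regarded as larger than $1$.

The following assumptions hold throughout.

- **(H1)** $R$ is continuous on $\mathbf S\times\mathbf S$, and $R(\cdot,z)$ is strictly increasing for each $z$.
- **(H2)** $Q_0([x,1]|x)=1$ for all $x$. For $x<1$, $Q_0(\cdot|x)$ has a density that is positive a.e. on $(x,1)$. The operator $Q$ maps continuous functions to continuous functions and strictly increasing functions to strictly increasing functions.

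These are (A2) and (A3)-i), ii) of [8]. Its conditions (A3)-iii), (A4) and (A5) need not be assumed, and the initial distribution is arbitrary.

Let $\{Y_t,\ t\ge0\}$ be the Markov chain with kernel $Q_0$ and $Y_0=0$.

## 3 Best Response

Put $r(x,z)=\int R(y,z)\,Q_0(dy|x)$ and define

$$I(x,z)=\beta\,[r(x,z)-R(0,z)]+\sum_{t=0}^\infty\beta^{t+2}E\big[(r(x,z)-r(Y_t,z))^+\big].\tag{3}$$

By (H2) and the uniform continuity of $R$, the function $r$ is jointly continuous and strictly increasing in $x$. The series converges uniformly, so $I$ has the same two properties. At $x=0$ the series vanishes, and

$$I(0,z)=\beta\int[R(y,z)-R(0,z)]\,Q_0(dy|0)>0.\tag{4}$$

**Lemma 1.** *For each $z$, equation (1) has a unique bounded solution, and it is continuous. The best response takes $a_1$ at $x$ if and only if $I(x,z)\ge\gamma$. Hence it is a threshold policy, and:*

- *$\theta=0$ if and only if $\gamma\le I(0,z)$;*
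- *a given $\theta\in(0,1)$ is the threshold if and only if $I(\theta,z)=\gamma$;*
- *$\theta\in\{1,1^+\}$ if and only if $\gamma\ge I(1,z)$.*

*Proof.* Two bounded solutions satisfy $\sup|v-v'|\le\beta\sup|v-v'|$, so there is at most one. To construct it, omit $z$ from the notation and set, for $\lambda\in\mathbb R$,

$$w_\lambda=\sum_{t=0}^\infty\beta^{t+1}Q^t\big[(\lambda-r)^+\big],\qquad \Phi(\lambda)=\beta\,[\lambda-R(0)+w_\lambda(0)].$$

Since $w_\lambda(0)$ is continuous and nondecreasing in $\lambda$, the function $\Phi$ is a strictly increasing bijection of $\mathbb R$. Note that $I(x)=\Phi(r(x))$.

Choose $\lambda$ with $\Phi(\lambda)=\gamma$, and write $w=w_\lambda$. This function is continuous and satisfies

$$w=\beta(\lambda-r)^++\beta Qw.$$

It is positive where $r<\lambda$. It vanishes where $r\ge\lambda$, because $r$ is increasing and $Q_0$ never moves the state down.

Define

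$$K=\frac{\beta\lambda}{1-\beta},\qquad v=R+K-w.$$

Using $\gamma=\Phi(\lambda)$ and $\beta K=K-\beta\lambda$, we obtain

$$\beta v(0)+\gamma=K,\qquad \beta Qv=\beta r+\beta K-\beta Qw=K-w+\beta(r-\lambda)^+.$$

Where $r<\lambda$, this gives $\beta Qv=K-w<K$. Where $r\ge\lambda$, it gives $\beta Qv\ge K=K-w$. In both cases the minimum in (1) equals $K-w$, so $v$ solves (1). Moreover, $a_1$ is taken exactly when $r(x)\ge\lambda$, that is, when $I(x)=\Phi(r(x))\ge\gamma$. ∎

## 4 Existence of Stationary Equilibria

Define the occupation measure

$$U(B)=\sum_{t=0}^\infty P(Y_t\in B).$$

By (H2) and induction, an uncontrolled chain started below $1$ has an absolutely continuous distribution at every time $t\ge1$. In particular, it almost surely never reaches $1$. Thus $U$ has a unit atom at $0$, has no other atom, and satisfies $U([0,1))=\infty$. Since $U\ge Q_0(\cdot|0)$, every nondegenerate interval has positive mass.

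For $0<\theta<1$, let $\varepsilon_\theta=Q_0([\theta,1]|0)\in(0,1)$. Applying the monotonicity in (H2) to $1_{[\theta,1]}(y)+\delta y$ and letting $\delta\downarrow0$ gives

$$Q_0([\theta,1]|x)\ge\varepsilon_\theta\quad\text{for all }x.\tag{5}$$

So an uncontrolled chain, from any starting point, lies below $\theta$ at time $t$ with probability at most $(1-\varepsilon_\theta)^t$. In particular, $U([0,\theta))\le1/\varepsilon_\theta<\infty$.

The next lemma is proved in the Appendix.

**Lemma 2.** *Under the $\theta$-threshold policy and for any initial distribution, the distribution of $x_t$ converges weakly to $\delta_0$ if $\theta=0$, and to $\delta_1$ if $\theta\in\{1,1^+\}$. If $0<\theta<1$, it converges in total variation, at a geometric rate, to*

$$\mu_\theta=\frac{\delta_0+\int_{[0,\theta)}Q_0(\cdot|y)\,U(dy)}{1+U([0,\theta))}.\tag{6}$$

Let $h(y)=\int x\,Q_0(dx|y)$. This function is strictly increasing, with $y\le h(y)\le1$ and $h(0)>0$. Define

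$$m(\theta)=\frac{\int_{[0,\theta]}h\,dU}{1+U([0,\theta])}\quad(0\le\theta<1),\qquad m(1)=1.\tag{7}$$

For $0<\theta<1$ we have $U(\{\theta\})=0$, so $m(\theta)$ is the mean of $\mu_\theta$. The value $m(0)=h(0)/2$ is not the mean under the zero threshold, which is $0$.

**Lemma 3.** *The function $m$ is continuous and strictly increasing on $[0,1]$.*

*Proof.* Continuity on $[0,1)$ holds because $U$ is finite on compact subsets of $[0,1)$ and has no atom in $(0,1)$. For $0<a<\theta<1$,

$$1>m(\theta)\ge\frac{a\,U((a,\theta])}{1+U([0,a])+U((a,\theta])}.$$

As $\theta\uparrow1$, we have $U((a,\theta])\to\infty$, so the right side tends to $a$. Since $a$ is arbitrary, $m(\theta)\to1$.

For $\theta<\theta'<1$, the number $m(\theta')$ is an average, with positive weights, of $m(\theta)$ and the $U$-average of $h$ over $(\theta,\theta']$. The latter exceeds $h(\theta)$, and $h(\theta)\ge m(\theta)$ by (7). Hence $m(\theta)<m(\theta')<m(1)$. ∎

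Define the continuous function

$$F(\theta)=I(\theta,m(\theta)),\qquad0\le\theta\le1.$$

By Lemmas 1 and 2, an equilibrium is determined by its mean field $z$. Lemma 1 says which threshold answers a given $z$, and Lemma 2 says which mean a given threshold produces. Matching the two gives the complete list of stationary equilibria:

- **(a)** $\theta=0$ and $z=0$, if $\gamma\le I(0,0)$;
- **(b)** $\theta\in(0,1)$ and $z=m(\theta)$, for each root $\theta\in(0,1)$ of $F(\theta)=\gamma$;
- **(c)** $\theta\in\{1,1^+\}$ and $z=1$, if $\gamma\ge F(1)$.

**Theorem 1.** *Assume (H1)–(H2). A stationary equilibrium exists if $\gamma>F(0)$. In particular, one exists under the condition of [8, Theorem 1],*

$$\gamma>\beta\max_{z\in[0,1]}\int[R(y,z)-R(0,z)]\,Q_0(dy|0).\tag{8}$$

*Proof.* If $\gamma\ge F(1)$, case (c) gives an equilibrium. Otherwise $F(0)<\gamma<F(1)$, and the intermediate value theorem gives a root in case (b). Finally, by (4), the right side of (8) is $\max_z I(0,z)\ge I(0,m(0))=F(0)$. ∎

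For uniqueness we add the positive externality condition of [8].

- **(H3)** $R(x,z)=R_1(x)R_2(z)$, where $R_1\ge0$ and $R_2$ is positive and strictly increasing.

**Theorem 2.** *Assume (H1)–(H3). Then $F$ is strictly increasing. There is exactly one stationary equilibrium if $\gamma>F(0)$, and in particular under (8). There is also exactly one if $\gamma\le I(0,0)$, and there is none if $I(0,0)<\gamma\le F(0)$.*

*Proof.* By (3), $I(x,z)=I(x,0)R_2(z)/R_2(0)$, and by (4), $I(x,0)\ge I(0,0)>0$. So $I$ is strictly increasing in both variables. By Lemma 3, $F$ is strictly increasing, and $m(0)>0$ gives $I(0,0)<F(0)$.

Cases (a), (b) and (c) therefore occur on the disjoint ranges

$$\gamma\le I(0,0),\qquad F(0)<\gamma<F(1),\qquad\gamma\ge F(1),$$

and the root in (b) is unique. ∎

Theorem 2 contains [8, Corollary 1]. It also shows that the bound $F(0)$ in Theorem 1 cannot be lowered for the equilibrium notion of Section 2.2.

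## 5 Comparative Statics

The following result contains [8, Theorem 3].

**Theorem 3.** *Assume (H1)–(H3). Suppose the equilibrium for effort cost $\bar\gamma$ has value function $\bar v$, mean field $\bar z$ and threshold $\bar\theta\in(0,1)$. For any $\gamma>\bar\gamma$, the unique equilibrium satisfies*

$$\theta>\bar\theta,\qquad z>\bar z,\qquad v(x)>\bar v(x)\ \text{ for all }x\in\mathbf S.$$

*Proof.* We have $\gamma>\bar\gamma=F(\bar\theta)>F(0)$. Either $\theta=F^{-1}(\gamma)\in(\bar\theta,1)$ and $z=m(\theta)$, or $\theta\in\{1,1^+\}$ and $z=1$. In both cases $\theta>\bar\theta$ and $z>m(\bar\theta)=\bar z$.

Let $d=v-\bar v$. Subtracting the two versions of (1) gives

$$d(x)\ge R_1(x)[R_2(z)-R_2(\bar z)]+\min\{\beta Qd(x),\ \beta d(0)+\gamma-\bar\gamma\}.\tag{9}$$

Hence $\inf d\ge\beta\inf d$, so $d\ge0$. Since $R_1$ is nonnegative and strictly increasing, (9) gives $d>0$ on $(0,1]$. Then $Qd(0)>0$, and (9) gives $d(0)>0$. ∎

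**Remark.** For $F(0)<\gamma<F(1)$, the equilibrium is $\theta=F^{-1}(\gamma)$, $z=m(\theta)$. Wherever $F$ and $m$ are differentiable and $F'>0$, its sensitivities are

$$\frac{d\theta}{d\gamma}=\frac1{F'(\theta)},\qquad\frac{dz}{d\gamma}=\frac{m'(\theta)}{F'(\theta)}.$$

We do not revisit the first-order expansion of $v$ in [8, Theorem 4], which rests on a separate differentiability assumption.

### 5.1 Special Case

Let $Q_0(\cdot|x)$ be uniform on $[x,1]$, and let $R(x,z)=x(c+z)$ with $c>0$. Then $-\ln(1-Y_t)$ is a sum of $t$ independent unit exponentials, so

$$\sum_{t\ge0}s^tP(Y_t\in dy)=\delta_0(dy)+s(1-y)^{-s}\,dy,\qquad0<s\le1.$$

Taking $s=1$ in (7) and $s=\beta$ in (3) yields

$$m(\theta)=\frac{(1-\theta)/2-\ln(1-\theta)}{2-\ln(1-\theta)},$$

$$I(x,z)=\frac{\beta(c+z)}2\left[1+x+\frac\beta{1-\beta}\left(x-\beta\,\frac{1-(1-x)^{2-\beta}}{2-\beta}\right)\right].$$

Condition (8) reads $\gamma>\beta(c+1)/2$, whereas $F(0)=\beta(c+\tfrac14)/2$.

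**Example.** Take $c=0.2$, $\beta=0.9$ and $\gamma=0.5$, as in [8, Example 2]. Condition (8) fails, since it requires $\gamma>0.54$. However, $F(0)=0.2025$, so Theorems 1–3 apply. The equation $F(\theta)=0.5$ gives $\theta\approx0.48516$ and $z\approx0.34585$, in agreement with the values reported there.

## 6 Conclusion

Under (H1)–(H2), the stationary equilibria of the binary game are described by one continuous function $F$ built from the uncontrolled chain. Existence for $\gamma>F(0)$ follows from the intermediate value theorem. With (H3), monotonicity of $F$ gives uniqueness and the effect of the effort cost. The explicit best response depends on the state never improving without effort, so kernels allowing spontaneous recovery would require another argument.

## Appendix: Ergodicity under Threshold Policies

*Proof of Lemma 2.* If $\theta=0$, then $x_t=0$ for $t\ge1$.

If $\theta\in\{1,1^+\}$, almost surely no reset occurs after time $0$, since a chain started below $1$ does not reach $1$. By (5), $P(x_t<a)\le(1-\varepsilon_a)^{t-1}\to0$ for every $a\in(0,1)$. The weak limit is therefore $\delta_1$.

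Now let $0<\theta<1$, and let $P_\theta$ be the closed-loop kernel. We first check invariance. Denote the numerator of (6) by $\nu$. We have

$$U=\delta_0+\int_{\mathbf S}Q_0(\cdot|y)\,U(dy),$$

and points $y\ge\theta$ send no mass to $[0,\theta)$. Hence $\nu=U$ on $[0,\theta)$. The total mass of $\nu$ is $1+U([0,\theta))$, so $\nu([\theta,1])=1$. Therefore

$$\nu P_\theta=\nu([\theta,1])\,\delta_0+\int_{[0,\theta)}Q_0(\cdot|y)\,\nu(dy)=\nu,$$

and $\mu_\theta$ is an invariant probability measure.

For convergence, write $\varepsilon=\varepsilon_\theta$, $L=[0,\theta)$ and $H=[\theta,1]$. By (5):

- from $x\in L$, the path $x\to H\to0\to H\to0$ has probability at least $\varepsilon^2$;
- from $x\in H$, the path $x\to0\to L\to H\to0$ has probability at least $(1-\varepsilon)\varepsilon$.

With $\eta=\varepsilon^2(1-\varepsilon)\in(0,1)$, we can thus write

$$P_\theta^4(x,\cdot)=\eta\,\delta_0+(1-\eta)\widetilde P(x,\cdot)$$

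for a stochastic kernel $\widetilde P$. Stochastic kernels do not increase total variation distance, and the term $\eta\delta_0$ cancels in the difference of two distributions. So for any initial distribution $\pi$,

$$\|\pi P_\theta^t-\mu_\theta\|_{\rm TV}\le(1-\eta)^{\lfloor t/4\rfloor}\|\pi-\mu_\theta\|_{\rm TV}.\qquad∎$$

## References

1. Adlakha, S., Johari, R., Weintraub, G.Y.: Equilibria of dynamic games with many players: Existence, approximation, and market structure. J. Econ. Theory **156**, 269–316 (2015)
2. Akbarzadeh, N., Mahajan, A.: Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. arXiv:2008.06111
3. Chow, Y.S., Robbins, H., Siegmund, D.: Great Expectations: The Theory of Optimal Stopping. Houghton Mifflin, Boston (1971)
4. Christensen, S., Neumann, B.A., Sohr, T.: Competition versus cooperation: A class of solvable mean field impulse control problems. arXiv:2010.06452
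5. Glazebrook, K.D., Mitchell, H.M., Ansell, P.S.: Index policies for the maintenance of a collection of machines by a set of repairmen. European J. Oper. Res. **165**, 267–284 (2005)
6. Huang, M., Ma, Y.: Mean field stochastic games with binary action spaces and monotone costs. arXiv:1701.06661
7. Huang, M., Ma, Y.: Mean field stochastic games with binary actions: Stationary threshold policies. Proc. 56th IEEE Conference on Decision and Control, pp. 27–32 (2017)
8. Huang, M., Ma, Y.: Binary mean field stochastic games: Stationary equilibria and comparative statics. In: Yin, G., Zhang, Q. (eds.) Modeling, Stochastic Control, Optimization, and Applications, pp. 283–313. Springer (2019). arXiv:2101.00335
9. Huang, M., Malhamé, R.P., Caines, P.E.: Large population stochastic dynamic games: Closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. Commun. Inf. Syst. **6**, 221–251 (2006)
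10. Jovanovic, B., Rosenthal, R.W.: Anonymous sequential games. J. Math. Econ. **17**, 77–87 (1988)
11. Lasry, J.-M., Lions, P.-L.: Mean field games. Japan. J. Math. **2**, 229–260 (2007)
12. Light, B.: Computing and learning stationary mean field equilibria with low-dimensional interactions: Algorithms and applications. arXiv:2502.12024
13. Light, B., Weintraub, G.Y.: Mean field equilibrium: Uniqueness, existence, and comparative statics. Oper. Res. **70**, 585–605 (2022)
14. Meyn, S., Tweedie, R.L.: Markov Chains and Stochastic Stability, 2nd edn. Cambridge University Press, Cambridge (2009)
15. Niño-Mora, J.: A verification theorem for threshold-indexability of real-state discounted restless bandits. arXiv:1902.09318
16. Whittle, P.: Restless bandits: Activity allocation in a changing world. J. Appl. Probab. **25A**, 287–298 (1988)
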